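# Afterimage Capacity and the First-Order Complexity of Parametric Linear Conic Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** ADMM and PDHG are often applied to many conic programs that share a constraint operator. Nearby instances can have distant solutions, and the old solution then becomes an *afterimage* on which a warm-started iteration stalls. We determine how much work can still be shared, assuming only bounded KKT points. To every family of right-hand sides and costs we attach a number, its *afterimage capacity*. Solving the family to accuracy $\varepsilon$ costs this capacity times $1/\varepsilon$ iterations in the worst case, up to a logarithmic factor and a constant rescaling of $\varepsilon$. The lower bound holds for all randomized matrix–vector algorithms. We also determine the optimal error of real-time tracking. If data with $\alpha$ bounded derivatives arrive in $n$ samples, with one iteration allowed per sample, this error has exact order $n^{-2\alpha/(3\alpha+1)}$. For $\alpha\ge2$ the optimal average error has order $n^{-2/3}$, and a small shrinkage of the warm start attains it.

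## 1 Introduction

Model predictive control, scenario analysis and regularization paths all produce families of linear conic programs (conic-LP)

$$\min_x\ \langle c,x\rangle\quad\text{subject to }\mathcal Ax=b,\ x\in\mathcal K,\tag{P}$$

$$\max_{y,s}\ \langle b,y\rangle\quad\text{subject to }\mathcal A^*y+s=c,\ s\in\mathcal K^*.\tag{D}$$

The operator $\mathcal A:\mathcal X\to\mathcal Y$ and the closed convex cone $\mathcal K$ stay fixed, while the *instance* $\theta=(b,c)$ changes. First-order methods (FOM) such as ADMM, sGS-ADMM and PDHG suit this task because their iteration $z\mapsto T_\theta z$ can start from a previous solution.

**From one afterimage to a family.** Guarantees for warm starts usually assume strong convexity, or assume directly that the solution moves slowly [2–5]. Conic-LP need satisfy neither assumption. Kang and Yang [1] describe the obstruction. A small change of data barely changes the residual field $\delta_\theta=T_\theta-\mathrm{Id}$, but it can move the fixed points far away. The old fixed points then form an afterimage slow region of the new problem. Their results certify such regions individually. We study their total cost:

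> *How many iterations are needed to solve, or to track, a whole family of conic programs whose solutions may jump?*

**Motivating example.** Take the LP of [1], which minimizes $x_1$ subject to $x_1-x_2=b$ and $x\ge0$. Run ADMM with unit parameters. At $b=0$ its fixed points form the segment from $(-1,0)$ to $(0,-1)$, and on this segment $\delta_\theta=(b/2,-b/2)$.

Start at $(-1,0)$ and set $b=k\nu$ at step $k$. The orbit takes about $2/\sqrt\nu$ steps to cross the segment. Meanwhile its residual grows to about $\sqrt{2\nu}$, although the data move by only $\nu$ per step. Yet the three solutions at $b=-1,0,1$ solve every instance in $[-1,1]$ by convex combination. This suggests counting how many essentially different solutions a family can require.

**Contributions.** Our upper bounds are independent of the dimension and of the cone. They assume no uniqueness, strict complementarity or error bound.

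(i) We define the afterimage capacity $\operatorname{cap}_\gamma(\Theta)$ of an arbitrary family $\Theta$, using only its data. For a family of $N$ instances, the worst-case cost of accuracy $\varepsilon$ lies between

$$\Omega\!\left(\frac{\operatorname{cap}_{400\varepsilon}(\Theta)}{\varepsilon}\right)\qquad\text{and}\qquad O\!\left(\frac{\operatorname{cap}_{\varepsilon/C}(\Theta)}{\varepsilon}\log 2N\right).$$

One algorithm attains the upper bound for every family. The lower bound covers warm starts, restarts, adaptive penalties, and any other reuse of matrix–vector products.

(ii) We find the exact order of the best tracking error, both at the worst time and on average.

(iii) We evaluate the bounds on examples, including standard-form LP. The savings disappear if $\mathcal A$ moves, even along a line. Thus the superposition property of [1], which requires a fixed $\mathcal A$, marks a change in complexity.

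| Task | Optimal order |
|---|---|
| Solve a smooth $m$-parameter family in $(b,c)$ | $\varepsilon^{-1-m/2}$ iterations, up to a logarithm |
| Solve a segment in $(b,c)$ | $\varepsilon^{-3/2}$ iterations |
| Solve a segment in $\mathcal A$ | $\varepsilon^{-2}$ iterations |
| Track data with $\alpha$ derivatives, worst time | error $n^{-2\alpha/(3\alpha+1)}$ |
| Track data with $\alpha\ge2$ derivatives, on average | error $n^{-2/3}$ |

**Organization.** §2 proves the capacity and tracking theorems, §3 gives examples, and §4 concludes. Related work and auxiliary proofs are in the appendix.

## 2 Afterimage Capacity in FOM for Conic-LP

### 2.1 Assumptions and notation

**Notation.** All spaces are finite-dimensional and Euclidean, and $\|\theta\|^2=\|b\|^2+\|c\|^2$. We write $[L]=\{1,\dots,L\}$ and $e_j$ for coordinate vectors.

**Definition 2.1 (Solvability and accuracy).** An instance is *$R$-solvable* if $\|b\|,\|c\|\le R$ and it has a KKT point with $\|x\|,\|y\|\le R$. An *$\varepsilon$-solution* is a triple with $x\in\mathcal K$, $s\in\mathcal K^*$ and

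$$\|\mathcal Ax-b\|\le\varepsilon,\qquad\|\mathcal A^*y+s-c\|\le\varepsilon,\qquad|\langle c,x\rangle-\langle b,y\rangle|\le\varepsilon.$$

We repeatedly use the identity

$$\langle c,x\rangle-\langle b,y\rangle=\langle x,s\rangle+\langle y,\mathcal Ax-b\rangle-\langle x,\mathcal A^*y+s-c\rangle.\tag{1}$$

Let $x^\star$ be optimal. Applying (1) to $(x^\star,y,s)$ shows that every $\varepsilon$-solution satisfies

$$\langle c,x\rangle\le\langle c,x^\star\rangle+(1+\|x^\star\|)\varepsilon.\tag{2}$$

**Assumption 2.2 (The methods).** We have $\|\mathcal A\|\le1$, and $T_\theta$ is one of the following maps.

(i) *ADMM or sGS-ADMM.* Here $\mathcal A\mathcal A^*\succeq\kappa\,\mathrm{Id}$, with $\kappa,\sigma>0$ and $\tau\in(0,2)$. With $P=\mathcal A^\dagger\mathcal A$ and $P^\perp=\mathrm{Id}-P$,

$$T_\theta z=z-P[\Pi_{\mathcal K}(z)-\mathcal A^\dagger b]-\tau P^\perp[\sigma c-\Pi_{\mathcal K^*}(-z)],\qquad G=P+\tau^{-1}P^\perp.$$

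(ii) *PDHG.* Here $\eta_x,\eta_y>0$ and $\eta_x\eta_y<1$. With $x^+=\Pi_{\mathcal K}[x-\eta_x(c-\mathcal A^*y)]$,

$$T_\theta(x,y)=\big(x^+,\ y+\eta_y[b-\mathcal A(2x^+-x)]\big),\qquad G=\begin{bmatrix}\eta_x^{-1}\mathrm{Id}&\mathcal A^*\\\mathcal A&\eta_y^{-1}\mathrm{Id}\end{bmatrix}.$$

Constants $C$ and $O(\cdot)$ may depend on $R$, these method parameters, and any stated smoothness parameters. They never depend on the dimension or the cone.

We use three facts from [1, Table 1 and Lemmas A.1–A.2].

- **(F1)** $T_\theta$ is nonexpansive in $\|z\|_G=\langle z,Gz\rangle^{1/2}$. This norm is within a factor $C$ of the Euclidean norm.
- **(F2)** There is a constant $D\le C$ such that every $R$-solvable instance has a fixed point with $\|z\|_G\le D$.
- **(F3)** One iteration at $z$ yields $x\in\mathcal K$, $s\in\mathcal K^*$ and $y$, with $\langle x,s\rangle=0$ and both linear residuals at most $C\|\delta_\theta(z)\|_G$.

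If $z$ and $\theta$ are bounded, so is the triple in (F3). By (1), it is then a $C\|\delta_\theta(z)\|_G$-solution.

The next two lemmas are proved in §A.2.

**Lemma 2.3 (Superposition inequality).** *There is a linear map $\mathcal B$ with $\|\mathcal B\theta\|_G\le C\|\theta\|$ such that $\Delta=T_\theta z-T_{\theta'}z'$ always satisfies*

$$\|\Delta\|_G^2\le\|z-z'\|_G^2+2\langle\mathcal B(\theta-\theta'),\Delta\rangle_G.$$

**Lemma 2.4 (One solve).** *There is a constant $C_0\ge1$ with the following property. Let $0<\eta\le1$, and let $\theta$ be within $\eta/C_0$ of an $R$-solvable instance. Then a deterministic run of $O(1/\eta)$ iterations gives an $\eta$-solution of $\theta$ with $\|x\|,\|y\|\le C_0$.*

We call this run an *$\eta$-solve*.

**Cost model.** Upper bounds count iterations, which may be run on any data $(b,c)$. Lower bounds count only products with $\mathcal A$ and $\mathcal A^*$. There the algorithm knows the cone, may randomize, and has unlimited memory and computation. The hard operators in §2 satisfy $\mathcal A\mathcal A^*=\mathrm{Id}$, so an iteration of any of the three methods uses $O(1)$ products.

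### 2.2 Afterimage capacity

**Definition 2.5 (Capacity).** Instances $\theta_i=(b_i,c_i)$, $i\in[L]$, are *$\gamma$-separated* if there are $p_i\in\mathcal X$ and $q_i\in\mathcal Y$ of norm at most one, and real numbers $a_i$, such that

$$\langle c_i,p_j-p_i\rangle-\langle q_i,b_j-b_i\rangle+a_j-a_i\ge\gamma\qquad(i\ne j).\tag{3}$$

The *afterimage capacity* $\operatorname{cap}_\gamma(\Theta)$ is the largest size of a $\gamma$-separated subset of $\Theta$.

Think of $(p_i,q_i)$ as a possible primal–dual solution of instance $i$, with an extra cost $a_i$. Then (3) says that every other primal solution is worse by $\gamma$ in the Lagrangian of instance $i$. The definition involves neither $\mathcal A$ nor $\mathcal K$. It is unchanged by translating $\Theta$ or by appending constant coordinates.

**Proposition 2.6 (Size of the capacity).** *Let $0<\gamma\le1$.*

(i) *Any $\gamma$-separated instances are pairwise at least $\gamma/\sqrt2$ apart.*

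(ii) *Instances in the unit ball that are pairwise at least $\sqrt{2\gamma}$ apart are $\gamma$-separated.*

(iii) *If $\Theta\subseteq\Phi([0,1]^m)$, where $\Phi$ and its derivative are $1$-Lipschitz, then $\operatorname{cap}_\gamma(\Theta)\le C_m\gamma^{-m/2}$.*

The proof is in §A.3.

**The library method.** Put $\eta=\varepsilon/(7C_0)$. A *library* $J$ is a list of instances $(b_j,c_j)$ with the outputs $(x_j,y_j,s_j)$ of their $\eta$-solves. For a new instance $\theta=(b,c)$, define

$$\mathrm{up}_J(\theta)=\min_\lambda\ \Big\langle c,\sum_j\lambda_jx_j\Big\rangle+2C_0\Big\|\sum_j\lambda_jb_j-b\Big\|,$$

$$\mathrm{lo}_J(\theta)=\max_{\lambda'}\ \Big\langle b,\sum_j\lambda'_jy_j\Big\rangle-2C_0\Big\|\sum_j\lambda'_jc_j-c\Big\|,$$

where $\lambda$ and $\lambda'$ are probability vectors. The library *covers* $\theta$ if $\mathrm{up}_J(\theta)-\mathrm{lo}_J(\theta)\le3C_0\eta$. This test uses neither $\mathcal A$ nor $\mathcal K$.

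The method works in rounds. Let $\Theta'$ be the set of instances uncovered at the start of a round. Draw independent uniform samples from $\Theta'$, solve them, and add them to the library. End the round once at least half of $\Theta'$ is covered.

**Theorem 2.7 (Capacity upper bound).** *Let Assumption 2.2 hold, let $\Theta$ consist of $R$-solvable instances, and let $0<\varepsilon\le1$. Put $L=\operatorname{cap}_{\varepsilon/(14C_0)}(\Theta)$.*

(i) *For every covered instance, convex combinations of stored solutions give an $\varepsilon$-solution.*

(ii) *For any distribution on $\Theta$, a library of $k\ge1$ independent samples covers a fresh sample with probability at least $1-2L/(k+1)$.*

(iii) *If $|\Theta|=N$, the library method covers $\Theta$ in $O(L\varepsilon^{-1}\log2N)$ expected iterations.*

*Proof.* (i) Use the optimal $\lambda$ to average the $x_j$, and the optimal $\lambda'$ to average the $(y_j,s_j)$. The averages lie in the required cones. Let $r_b,r_c$ be the two norms in the test, and let $g$ be the duality gap of the averages.

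The linear residuals are at most $r_b+\eta$ and $r_c+\eta$. So (1) gives $g\ge-C_0(r_b+r_c+2\eta)$. Coverage says that $g+2C_0(r_b+r_c)\le3C_0\eta$. Hence $r_b+r_c\le5\eta$ and $|g|\le7C_0\eta=\varepsilon$.

(ii) Take any list of $k+1$ instances with their solutions. We claim that at most $2L$ entries are not covered by the remaining entries. The duality gap of entry $i$ is at most $\eta$. So if $i$ is not covered, then

$$\mathrm{up}_{-i}(\theta_i)>\langle c_i,x_i\rangle+C_0\eta\qquad\text{or}\qquad\mathrm{lo}_{-i}(\theta_i)<\langle b_i,y_i\rangle-C_0\eta.$$

In the first case, write the norm as a maximum over the unit ball. The minimax theorem gives $q_i$ with $\|q_i\|\le1$ and

$$\langle c_i,x_j-x_i\rangle-2C_0\langle q_i,b_j-b_i\rangle>C_0\eta\qquad(j\ne i).$$

The entries of this kind satisfy (3) with $p_j=x_j/(2C_0)$, $a_j=0$ and $\gamma=\eta/2$. There are at most $L$ of them.

In the second case, put $q_j=y_j/(2C_0)$. The minimax theorem gives $p_i$ with $\|p_i\|\le1$ and

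$$\langle c_j-c_i,p_i\rangle-\langle q_j-q_i,b_i\rangle>\eta/2\qquad(j\ne i).$$

With $a_i=\langle q_i,b_i\rangle-\langle c_i,p_i\rangle$, this is (3) with $i$ and $j$ exchanged. So there are also at most $L$ entries of this kind. This proves the claim, and exchangeability of the samples gives (ii).

(iii) By (ii), a block of $8L$ samples leaves an expected fraction below $1/4$ of $\Theta'$ uncovered. By Markov's inequality, that block alone covers half of $\Theta'$ with probability at least $1/2$. Blocks are independent, and enlarging a library preserves coverage. A round therefore uses at most $16L$ solves in expectation. There are at most $1+\log_2N$ rounds. ∎

**Hard instances.** The converse needs two ingredients. The first is a matrix for which $L$ linear systems cost $L$ times as much as one. The second is a conic program in which each separated instance forces the solution of its own system.

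Fix $0<\varepsilon\le1/400$. Put $r=1-20\varepsilon$ and $\rho=\sqrt{1-r^2}$, so that $\rho^2\le40\varepsilon$. Let $U$ be a Haar-distributed orthogonal matrix of order $d\ge L$, and define

$$E=[e_1,\dots,e_L],\qquad u_i=\rho(\mathrm{Id}-rU)^{-1}e_i.$$

An algorithm *finds* $u_i$ if it outputs a vector within distance $1/2$ of it. Below, $o(1)$ tends to zero in probability as $d\to\infty$. The convergence is uniform over algorithms once $\varepsilon$, $L$, and the numbers of products and outputs are fixed.

**Lemma 2.8 (Direct sum).** *For every randomized algorithm using products with $U$ and $U^\top$, there are progress variables $\pi_i(k)$, determined by its seed and its first $k$ products, such that:*

(i) *$\pi_i(0)=\rho^2$ and $\sum_i|\pi_i(k+1)-\pi_i(k)|\le\rho^2+o(1)$;*

(ii) *if it finds $u_i$ after $k$ products, then $\pi_i(k)\ge3/4-o(1)$.*

*Moreover, $\|u_i\|=1+o(1)$. In particular, $k$ products find at most $54\varepsilon(L+k)+o(1)$ of the $u_i$.*

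The proof is in §A.3. From now on we take $d$ large and condition on $\max_i\|u_i\|\le2$. This event has probability tending to one.

Suppose that $\lambda\ge0$ and $u$ satisfy

$$\sum_{j\ne i}\lambda_j\le\tfrac1{20},\qquad\Big|\sum_j\lambda_j-1\Big|\le\tfrac1{20},\qquad\|(\mathrm{Id}-rU)u-\rho E\lambda\|\le2\varepsilon.\tag{4}$$

Then $\|u-u_i\|\le2\|\lambda-e_i\|_1+2\varepsilon/(1-r)\le2/5$. So outputting $u$ finds $u_i$.

Now take *vertices* $(p_j,b_j,a_j)$, $j\in[L]$, with $\|p_j\|,\|b_j\|\le1$ and $a_j\in[0,4]$. Choose a polyhedral norm on $\mathcal Y$ with $\|\xi\|\le|\xi|\le2\|\xi\|$. Let $\mathcal K$ consist of all $X=(x,\zeta,w,\mu,u,u')$ for which there are $\lambda\ge0$ and $\xi$ with

$$x=\sum_j\lambda_jp_j,\qquad\zeta\ge\sum_j\lambda_ja_j+|\xi|,\qquad w=\sum_j\lambda_jb_j+\xi,$$

$$\mu=\sum_j\lambda_j,\qquad u-ru'=\rho E\lambda.$$

This cone is polyhedral and does not depend on $U$. The *selector program* is

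$$\min_{X\in\mathcal K}\ \langle c,x\rangle+\zeta\quad\text{subject to }w=b,\quad\mu=1,\quad(u'-Uu)/\sqrt2=0.\tag{5}$$

Its data are $(b,c)$ with constant coordinates appended. Its operator has orthonormal rows. A product with this operator or its adjoint takes one product with $U$ or $U^\top$.

We say that $(b,c)$ *selects* vertex $i$ if $b=b_i$ and some $q$ with $\|q\|\le1$ satisfies

$$\langle c,p_j-p_i\rangle-\langle q,b_j-b_i\rangle+a_j-a_i\ge400\varepsilon\qquad(j\ne i).$$

**Lemma 2.9 (Selection).** *Program (5) is $10$-solvable whenever $\|b\|,\|c\|\le1$. If such an instance selects $i$, then the $u$-component of each of its $\varepsilon$-solutions finds $u_i$.*

The proof is in §A.3.

**Theorem 2.10 (Capacity lower bound).** *Let $\Theta$ be any nonempty family in the unit ball. Let $0<\varepsilon\le1/400$ and $L=\operatorname{cap}_{400\varepsilon}(\Theta)$. After constant coordinates are appended to the data, there are a polyhedral cone and a random operator with orthonormal rows such that:*

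(i) *every instance of $\Theta$ is $10$-solvable;*

(ii) *every algorithm using at most $L/(100\varepsilon)$ products fails, with probability at least $1/2$, to give $\varepsilon$-solutions of all instances.*

*Proof.* Take $L$ separated instances and their witnesses in (3). These inequalities imply $|a_i-a_j|\le4$, so we may shift the $a_i$ into $[0,4]$. Build (5) from the vertices $(p_j,b_j,a_j)$.

Instance $i$ selects vertex $i$. By Lemma 2.9, a successful algorithm must find all $L$ vectors $u_i$. By Lemma 2.8, it finds at most $54\varepsilon L+0.54L+o(1)\le0.7L+o(1)$ of them. ∎

### 2.3 Tracking moving data

Fix an integer $\alpha\ge1$. An *$\alpha$-smooth path* is a map $\Phi$ from $[0,1]$ to $R$-solvable instances such that $\Phi,\Phi',\dots,\Phi^{(\alpha-1)}$ are $1$-Lipschitz. At step $k=0,\dots,n$, a *tracker* receives $\theta_k=\Phi(k/n)$, spends its budget, and outputs a triple for $\theta_k$. To allow for start-up, we measure errors only for $k\ge n/2$. Throughout, $n$ is sufficiently large.

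On a smooth arc, bisection replaces sampling and removes the logarithm from Theorem 2.7.

**Lemma 2.11 (Solving an arc).** *Let $\Psi$ be defined on an interval of length $h\le1$, with $\|\Psi'\|,\|\Psi''\|\le C$. Let $0<\eta\le1$, and suppose every $\Psi(t)$ is within $\eta/C_0$ of an $R$-solvable instance. Then $O(1+\sqrt{h/\eta})$ deterministically chosen $\eta$-solves give $O(\eta)$-solutions of all $\Psi(t)$, with $\|x\|,\|y\|\le C_0$.*

The proof is in §A.4.

**Theorem 2.12 (Optimal error at the worst time).** *Put $\varepsilon_n=n^{-2\alpha/(3\alpha+1)}$.*

(i) *Under Assumption 2.2, there is a deterministic tracker using one iteration per step that outputs a $C\varepsilon_n$-solution at every step $k\ge n/2$, on every $\alpha$-smooth path.*

(ii) *For each integer $B\ge1$ there is $c_0=c_0(\alpha,B)>0$ with the following property. For every randomized tracker using $B$ products per step, there is an $\alpha$-smooth path of $10$-solvable polyhedral programs on which, with probability at least $1/2$, some output with $k\ge n/2$ is not a $c_0\varepsilon_n$-solution.*

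The exponents are $1/2,\ 4/7,\ 3/5,\dots$, and they increase to $2/3$. They arise as follows. The data can be predicted to accuracy $\varepsilon$ over a window of length $h\asymp\varepsilon^{1/\alpha}$. That window can have capacity $\sqrt{h/\varepsilon}$, and its $nh$ iterations must pay $1/\varepsilon$ for each unit of capacity.

*Proof of (i).* Round $\varepsilon_n^{1/\alpha}$ up to a multiple $h$ of $1/n$. At time $jh$, with $j\ge\alpha-1$, let $\Psi$ be the polynomial of degree below $\alpha$ that interpolates $\Phi$ at $(j-\alpha+1)h,\dots,jh$.

Divided differences of $\Phi$ of order $1\le i\le\alpha$ have norm at most $1/i!$. Newton's interpolation formula therefore gives

$$\|\Psi-\Phi\|\le C\varepsilon_n,\qquad\|\Psi'\|,\|\Psi''\|\le C$$

on $[(j+1)h,(j+2)h]\cap[0,1]$.

Apply Lemma 2.11 to this predicted arc with $\eta=C_1\varepsilon_n$, where $C_1$ is a large constant. Since $h\ge\varepsilon_n$, the cost is at most $C\sqrt h\,\varepsilon_n^{-3/2}/C_1$. Also $n\sqrt h\,\varepsilon_n^{3/2}\ge1$, so this cost is at most $nh$ when $C_1$ is large enough.

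The work thus fits into $[jh,(j+1)h)$ and is finished before it is needed. The outputs have bounded $x$ and $y$. Replacing $\Psi(t)$ by $\Phi(t)$ therefore changes their accuracy by $O(\varepsilon_n)$.

*Proof of (ii).* Put

$$\varepsilon=c_0\varepsilon_n,\qquad h=(6400\,\alpha!\,\varepsilon)^{1/\alpha},\qquad L=\big\lfloor\sqrt{h/(6400\varepsilon)}\big\rfloor,\qquad M=10B(n+1).$$

For large $n$ we have $h\le1/4$ and $L\ge1$. Only the cost will move. It follows a line until time $1-2h$ and then bends in a uniformly random direction $\omega\in[M]$:

$$c^\omega(t)=\tfrac12\big(t-1+h,\ \psi(t)e_\omega\big),\qquad\psi(t)=(t-1+2h)_+^\alpha/\alpha!.$$

This path has the required derivative bounds. Build (5) with $b=0$ and the $ML$ vertices

$$p_{\omega',j}=-\tfrac12(j/L,\ e_{\omega'}),\qquad b_{\omega',j}=0,\qquad a_{\omega',j}=\tfrac h8(j/L)^2.$$

The cone does not depend on $\omega$. At time $t=1-h+h\vartheta$, with $\vartheta\in[0,1]$,

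$$\langle c^\omega(t),p_{\omega',j}\rangle+a_{\omega',j}=\tfrac h8\big[(j/L-\vartheta)^2-\vartheta^2\big]-\tfrac14\psi(t)\mathbf 1_{\omega'=\omega}.$$

Suppose $|\vartheta-i/L|\le1/(4L)$. Then vertex $(\omega,i)$ beats the rest of block $\omega$ by at least $h/(16L^2)\ge400\varepsilon$. It beats all other blocks by at least $\psi(t)/4\ge1600\varepsilon$. So it is selected. Since $nh/L\to\infty$, every vertex of block $\omega$ is selected at some sample. A successful tracker must find all $L$ corresponding vectors.

Apply Lemma 2.8 with $ML$ vectors. Up to time $1-2h$, the computation is independent of $\omega$ and uses at most $M/10$ products. By Markov's inequality, with probability at least $0.9-o(1)$, the progress variables of block $\omega$ have total variation at most $\rho^2$ during this period. Afterwards, at most $B(2hn+1)$ products remain. On this event, success requires

$$\tfrac34L\le40\varepsilon\big(L+1+B(2hn+1)\big)+o(1).$$

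But $\sqrt{h/\varepsilon}\le160L$, and hence

$$\varepsilon hn=(n\varepsilon^{3/2}h^{1/2})\sqrt{h/\varepsilon}\le C_\alpha\,c_0^{(3\alpha+1)/(2\alpha)}L.$$

These inequalities are incompatible for small $c_0$, large $n$, and then large $d$. Averaging over $(U,\omega)$ gives a fixed hard input for each tracker. ∎

**Shrinking the warm start.** The optimal average error needs neither prediction nor a library. Let $\Pi$ be radial projection onto $\{\|z\|_G\le2D\}$. Fix $\beta\in(0,1)$, start from $z_0=0$, and run

$$\hat z_k=(1-\beta)\Pi z_k,\qquad z_{k+1}=T_{\theta_k}\hat z_k.\tag{6}$$

**Theorem 2.13 (Optimal average error).**

(i) *Under Assumption 2.2, let $\theta_0,\dots,\theta_n$ be $R$-solvable, and put*

$$V=\|\theta_1-\theta_0\|+\sum_{k=1}^{n-1}\|\theta_{k+1}-2\theta_k+\theta_{k-1}\|.$$

*Then (6) satisfies*

$$\frac1n\sum_{n/2\le k\le n}\|\delta_{\theta_k}(\hat z_k)\|_G^2\le C\Big(\beta^2+\frac{V+e^{-\beta n}}{\beta n}\Big).$$

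*On a $2$-smooth path, the choice $\beta=n^{-2/3}$ gives exactly complementary triples with root-mean-square error $O(n^{-2/3})$.*

(ii) *For each $B$ there is $c_0>0$ with the following property. Every tracker using $B$ products per step, even one that knows the path in advance, fails on some straight path of $10$-solvable polyhedral programs: with probability at least $1/2$, its error exceeds $c_0n^{-2/3}$ on a third of the steps $k\ge n/2$.*

*Proof.* (i) All norms and inner products of states are those of $G$. By (F1) and (F2), $\|z_k\|\le4D$. Put $\Delta_k=z_{k+1}-z_k$ and $w_k=\mathcal B(\theta_k-\theta_{k-1})$. Lemma 2.3 gives

$$\|\Delta_k\|^2\le(1-\beta)^2\|\Delta_{k-1}\|^2+2\langle w_k,\Delta_k\rangle.\tag{7}$$

Summation by parts gives

$$\sum_{k=1}^l\langle w_k,\Delta_k\rangle=\langle w_l,z_{l+1}\rangle-\langle w_1,z_1\rangle-\sum_{k=2}^l\langle w_k-w_{k-1},z_k\rangle.$$

All these partial sums are therefore $O(V)$, however often the solution jumps.

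Unrolling (7) weights the terms by a monotone sequence in $[0,1]$. Abel summation then gives $\|\Delta_k\|^2\le C(e^{-2\beta k}+V)$. Use this at $k=\lceil n/2\rceil$, and sum (7) over the later steps:

$$\beta\sum_{n/2\le k\le n}\|\Delta_k\|^2\le C(e^{-\beta n}+V).$$

It remains to bound the residual $\delta_{\theta_k}(\hat z_k)=\Delta_k+(z_k-\Pi z_k)+\beta\Pi z_k$. Let $z^\star$ be a fixed point for $\theta_k$ with $\|z^\star\|\le D$. If $z_k\ne\Pi z_k$, the outward normal at $\Pi z_k$ has cosine at least $1/3$ with $\Pi z_k-z^\star$. So in all cases

$$\|\Pi z_k-z^\star\|+\tfrac13\|z_k-\Pi z_k\|\le\|z_k-z^\star\|\le\|\Delta_k\|+\|\Pi z_k-z^\star\|+2\beta D.$$

Hence $\|\delta_{\theta_k}(\hat z_k)\|\le4\|\Delta_k\|+8\beta D$, which proves the estimate. A $2$-smooth path has $V=O(1/n)$, and (F3) gives the last claim.

(ii) Put $\varepsilon=c_0n^{-2/3}$ and $L=\lfloor(1600\varepsilon)^{-1/2}\rfloor$. Use (5) with

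$$c(t)=t,\qquad b=b_j=0,\qquad p_j=-j/L,\qquad a_j=\tfrac12(j/L)^2.$$

Vertex $i$ is selected whenever $|t-i/L|\le1/(4L)$. By Lemma 2.8, the tracker finds at most $54\varepsilon(L+B(n+1))+o(1)$ vectors. This is at most $L/20$ for small $c_0$ and large $n$.

It therefore fails throughout at least $9L/20-O(1)$ selection intervals inside $[1/2,1]$. Each contains $n/(2L)-O(1)$ samples. Averaging over $U$ finishes the proof. ∎

Some change to the plain warm start is necessary. Let $c=0$, and let $\mathcal K$ and $\{\mathcal Ax=b\}$ be lines meeting at angle $\phi=n^{-1/2}$. Started at unit distance from their intersection, ADMM with $\tau=1$ has residual $\sin\phi\cos^k\phi\asymp n^{-1/2}$ for all $k\le n$, even though the data are constant.

## 3 Capacity Example Gallery

**Example 3.1 (The square-root law).** Let $\Theta=\Phi([0,1]^m)$ lie in the unit ball, with $\Phi$ as in Proposition 2.6 (iii). Suppose that $\Phi$ has rank $m$ somewhere. Then $\operatorname{cap}_\gamma(\Theta)\asymp\gamma^{-m/2}$ for small $\gamma$.

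Apply Theorem 2.7, at accuracy $\varepsilon/2$, to an $\varepsilon/C$-net. This solves the whole family in $O(\varepsilon^{-1-m/2}\log(1/\varepsilon))$ iterations. Theorem 2.10 gives the lower bound $\Omega(\varepsilon^{-1-m/2})$. The family has about $\varepsilon^{-m}$ distinguishable instances, and the number of solves is essentially the square root of this. For $m=1$, Lemma 2.11 gives the exact order $\varepsilon^{-3/2}$.

**Example 3.2 (Close instances with no savings).** Take $b_j=0$ and $c_j=400\varepsilon e_j$ for $j\in[L]$. These instances are $400\varepsilon$-separated, with $p_j=-e_j$, $q_j=0$ and $a_j=0$. They can require $\Omega(L/\varepsilon)$ products, although they are all within $O(\varepsilon)$ of one another.

A curve of length one can visit $\Omega(1/\varepsilon)$ of them. For rough paths, solving an $\varepsilon$-grid from scratch, at cost $O(\varepsilon^{-2})$, is therefore optimal.

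**Example 3.3 (Standard-form LP).** The exponent $3/2$ persists for the nonnegative orthant. In §A.5 we construct an LP with $\|\mathcal A\|=O(1)$, fixed cost, and KKT points of norm $O(\sqrt{\log(1/\varepsilon)})$. Solving it for equally spaced right-hand sides on one segment requires

$$\Omega\big(\varepsilon^{-3/2}/\log^{1/4}(1/\varepsilon)\big)$$

products. Consecutive solutions stay a constant distance apart while their data converge. This is a long chain of afterimages in the sense of [1].

**Example 3.4 (A moving operator).** There is an affine path $\mathcal A_t$, $t\in[0,1]$, of $10$-solvable polyhedral programs with fixed $(b,c)$ and $\|\mathcal A_t\|\le1$ that requires $\Omega(\varepsilon^{-2})$ products (§A.5). Solving an $\varepsilon/C$-grid matches this bound. Smoothness alone therefore does not give the square-root law.

## 4 Conclusion

Afterimage capacity measures how many separate solves a family of conic programs can require. A sampled library attains this number up to a logarithm, and no sharing of matrix–vector products improves on it in the worst case. The same construction determines the optimal tracking errors without regularity of the solution path.

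The results have three limitations. First, we count iterations and products, and exclude the storage and arithmetic of the library tests. The scheme (6) has no such overhead. Second, the lower bounds use dimensions that grow with $1/\varepsilon$, so a particular operator may be much easier. Third, the capacity bounds differ by a factor $\log2N$ and by a constant in the separation scale. We do not know whether the logarithm is needed, or whether the same cost is attainable when an unknown family arrives in adversarial order.

## A Appendix

### A.1 Related Work

**Tracking and warm starts.** Time-varying averaged iterations are analyzed in [2] under a bound on the motion of their fixed points. Strongly convex tracking and polynomial prediction are treated in [3–5], and regularization as a tracking device appears in [4]. Our assumptions bound only the motion of the data. We are not aware of earlier matching bounds in this setting. Learned warm starts are studied in [6], and interior-point warm starts in [7]. Lemma 2.3 builds on the partial superposition theorem of [1].

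**Approximate parametric programming.** Interpolating stored solutions is a classical idea [8]. The count $\varepsilon^{-1/2}$ is known for concavely parameterized problems and the Lasso [9, 10]. The exponent $m/2$ goes back to the approximation of convex bodies [11]. These results count pieces, and do not exclude computing all pieces for the price of one solve.

Our results count products, apply to arbitrary families, and let $b$ and $c$ move together. In that case the value function need be neither convex nor concave. Lemma 2.11 adapts the sandwich algorithm [12], and Proposition 2.6 uses Minty's parametrization [13]. The sampling scheme and its leave-one-out analysis follow [14, 15]. The additional step here is that the uncovered entries satisfy (3), which is exactly what the lower bound needs.

**Oracle complexity.** The $O(1/\varepsilon)$ cost of one solve is known, and Lemma 2.4 uses the Halpern analysis of [16]. Lower bounds for one linear system or saddle-point problem appear in [17, 18]. Recent work covers randomized algorithms for linear systems [19, 20]. Hiding directions by a random rotation is standard in this literature. Lemma 2.8 adds a potential that limits the progress of one product across all right-hand sides together.

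### A.2 Additional material for §2.1

*Proof of Lemma 2.3.* For ADMM and sGS-ADMM, $T_\theta=T_0+\mathcal B\theta$ with $\mathcal B\theta=\mathcal A^\dagger b-\tau\sigma P^\perp c$. By (F1), $\|\Delta-\mathcal B(\theta-\theta')\|_G\le\|z-z'\|_G$. Squaring gives the claim.

For PDHG, put $\mathcal B\theta=G^{-1}(-c,b)$. The update $z^+=T_\theta z$ is equivalent to

$$G(z-z^++\mathcal B\theta)\in\big(N_{\mathcal K}(x^+)-\mathcal A^*y^+,\ \mathcal Ax^+\big),$$

where $N_{\mathcal K}$ is the normal cone. The right side is monotone in $z^+$. Hence

$$\|\Delta\|_G^2\le\langle z-z',\Delta\rangle_G+\langle\mathcal B(\theta-\theta'),\Delta\rangle_G.$$

Now use $2\langle z-z',\Delta\rangle_G\le\|z-z'\|_G^2+\|\Delta\|_G^2$. ∎

*Proof of Lemma 2.4.* Suppose $\theta$ is within $1/K$ of an $R$-solvable instance, where $K\ge1$ is an integer. Let $z^\star$ be a fixed point of that instance with $\|z^\star\|_G\le D$. By Lemma 2.3, $\|\delta_\theta(z^\star)\|_G\le C/K$.

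Run $z_{k+1}=\frac{k+1}{k+3}T_\theta z_k$ from $z_0=0$. Induction gives $\|z_k-z^\star\|_G\le D+Ck/K$. So $\|T_\theta z_k\|_G\le H$ for all $k\le K$, where $H$ is a constant.

Put $d_k=\|z_{k+1}-z_k\|_G$. Then $6d_0\le2H$, and subtracting consecutive updates gives

$$(k+2)(k+3)d_k\le(k+1)(k+2)d_{k-1}+2H.$$

Thus $d_K\le2H/(K+3)$ and $\|\delta_\theta(z_K)\|_G\le4H/(K+3)$. By (F3), we obtain a $C'/K$-solution with $\|x\|,\|y\|\le C'$, for a constant $C'\ge1$. Take $K=\lceil C'/\eta\rceil$ and $C_0=2C'$. ∎

### A.3 Additional material for §2.2

*Proof of Proposition 2.6.* Put $f_i=(q_i,-p_i)$, so that $\|f_i\|\le\sqrt2$. Adding (3) for $(i,j)$ and $(j,i)$ gives

$$\langle\theta_i-\theta_j,f_i-f_j\rangle\ge2\gamma.\tag{8}$$

This proves (i). For (ii), take $p_i=-c_i$, $q_i=b_i$ and $a_i=\|\theta_i\|^2/2$. The left side of (3) becomes $\|\theta_i-\theta_j\|^2/2$.

For (iii), write $\theta_i=\Phi(t_i)$ and $g_i=\Phi'(t_i)^*f_i\in\mathbb R^m$. Taylor expansion at $t_i$ and at $t_j$ turns (8) into

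$$2\gamma\le\big\langle t_i-t_j,\ g_i-g_j+2(t_i-t_j)\big\rangle\le\tfrac14\|g_i-g_j+3(t_i-t_j)\|^2.$$

So the points $g_i+3t_i$ are pairwise at least $\sqrt{8\gamma}$ apart in a bounded subset of $\mathbb R^m$. A volume comparison gives (iii). ∎

*Proof of Lemma 2.8.* Condition on the algorithm's seed. Let $Q$ be the span of the inputs to products with $U$ and the outputs of products with $U^\top$. The transcript determines $W=UP_Q$, where $P_Q$ is the orthogonal projection onto $Q$. By Haar invariance, the restriction of $U$ to $Q^\perp$ is conditionally a uniform isometry onto $(UQ)^\perp$. Define

$$F=(\mathrm{Id}-rW)^{-1}E,\qquad\hat u_i=\rho Fe_i,\qquad\pi_i=\|\hat u_i\|^2.$$

The inverse has norm at most $1/(1-r)$. Initially $F=E$. We prove (i) by induction, together with $E^\top F=\mathrm{Id}+o(1)$. A product whose answer is already determined changes nothing.

*A product with $U$.* After removing its known part, we may take the input to be a unit vector $v\perp Q$. The answer $g$ is uniform on the unit sphere of $(UQ)^\perp$. Its projection onto any previously determined subspace of bounded dimension is $o(1)$. The new matrix is $W^+=W+gv^\top$, and $W^+g=o(1)$. Therefore

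$$(\mathrm{Id}-rW^+)(F+rgv^\top F)=E-r^2W^+g\,v^\top F=E+o(1),$$

and so

$$F^+=F+rgv^\top F+o(1).\tag{9}$$

This preserves $E^\top F=\mathrm{Id}+o(1)$. It increases $\pi_i$ by $\rho^2r^2\langle v,Fe_i\rangle^2+o(1)$.

Let $a\in\mathbb R^L$ be a unit vector and put $f=Fa$. Since $v\perp Q$ and $f-Ea=rWf$,

$$\langle v,f\rangle^2\le\|f\|^2-\|Wf\|^2\le\|f\|^2-\|f-Ea\|^2=2\langle f,Ea\rangle-1=1+o(1).$$

Thus $\|v^\top F\|^2\le1+o(1)$, and the total increase is at most $\rho^2+o(1)$.

*A product with $U^\top$.* We may take a unit input $v\perp UQ$. The answer $g$ is uniform on the unit sphere of $Q^\perp$, and $W^+=W+vg^\top$. Since $g^\top F=o(1)$, we get $F^+=F+o(1)$. This proves (i).

*The outputs.* We claim that $u_i-\hat u_i$ has projection $o(1)$ onto every subspace of bounded dimension determined by the current transcript.

Extend the algorithm by computing $Ue_i,\dots,U^le_i$. The new $W$ satisfies $W^je_i=U^je_i$ for $j\le l$. By the Neumann series, the new $\hat u_i$ is within $2r^{l+1}/(1-r)$ of $u_i$. By (9), it differs from the old $\hat u_i$ by a bounded combination of fresh answers, up to $o(1)$. These answers are almost orthogonal to the given subspace. Letting $d\to\infty$ and then $l\to\infty$ proves the claim.

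Before any products, the claim gives $\langle e_i,u_i\rangle=\rho+o(1)$. Expanding $\|u_i-\rho e_i\|^2=r^2\|u_i\|^2$ then gives $\|u_i\|^2=1+o(1)$.

Finally, for an output $u$, apply the claim to $\operatorname{span}\{u,\hat u_i\}$. We obtain $\|u-u_i\|^2\ge1-\pi_i-o(1)$, which proves (ii). The last statement follows because $\frac43\rho^2\le54\varepsilon$. ∎

*Proof of Lemma 2.9.* The constraints force $u=\sum_j\lambda_ju_j$ and $u'=Uu$. So (5) minimizes

$$\sum_j\lambda_j(\langle c,p_j\rangle+a_j)+\Big|b-\sum_j\lambda_jb_j\Big|$$

over probability vectors $\lambda$. At a minimizer, $\|x\|,\|w\|\le1$, $\mu=1$, $0\le\zeta\le8$ and $\|u\|,\|u'\|\le2$. Thus $\|X\|\le10$.

By the minimax theorem, there is $\bar q$ in the unit ball of the norm dual to $|\cdot|$ such that the optimal value is $\langle\bar q,b\rangle+v$, where

$$v=\min_j\big(\langle c,p_j\rangle+a_j-\langle\bar q,b_j\rangle\big).$$

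Then $(\bar q,v,0)$ is dual feasible and optimal. Since $\|\bar q\|\le2$ and $|v|\le7$, the instance is $10$-solvable.

Now suppose it selects $i$, with witness $q$, and take an $\varepsilon$-solution. Choose $\lambda,\xi$ that certify $X\in\mathcal K$. Vertex $i$ is feasible, so (2) bounds the objective above by $\langle c,p_i\rangle+a_i+11\varepsilon$.

Put $v_i=\langle c,p_i\rangle+a_i-\langle q,b_i\rangle$, so that $|v_i|\le6$. Since $|\xi|\ge\langle q,\xi\rangle$, the objective is at least

$$\mu v_i+\langle q,w\rangle+400\varepsilon\sum_{j\ne i}\lambda_j\ \ge\ \langle c,p_i\rangle+a_i-7\varepsilon+400\varepsilon\sum_{j\ne i}\lambda_j.$$

Hence $\sum_{j\ne i}\lambda_j\le18/400$. Also $|\mu-1|\le\varepsilon$, and $(\mathrm{Id}-rU)u-\rho E\lambda=r(u'-Uu)$ has norm at most $\sqrt2\varepsilon$. So (4) holds. ∎

### A.4 Additional material for §2.3

*Proof of Lemma 2.11.* Let $(x_t,y_t,s_t)$ be the output of the $\eta$-solve at $\Psi(t)=(b_t,c_t)$. Put $f_t=(y_t,-x_t)$. For $t<t'$, define

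$$S(t,t')=\langle\Psi(t')-\Psi(t),f_{t'}-f_t\rangle.$$

Identity (1) gives $\langle c_{t'},x_t\rangle-\langle b_t,y_{t'}\rangle\ge-2C_0\eta$, and the same bound with $t$ and $t'$ exchanged. Add these and subtract the two duality gaps. This gives $S(t,t')\ge-6C_0\eta$.

Let $g(t)=\langle\Psi'(t),f_t\rangle+\Lambda t$. For a large constant $\Lambda$, Taylor's formula gives

$$J(t,t'):=(t'-t)\big(g(t')-g(t)\big)\ge S(t,t')+(t'-t)^2\ge-6C_0\eta.\tag{10}$$

The oscillation of $g$ is at most $C$. Solve at the two endpoints. Then keep bisecting every interval with $J>12C_0\eta$, solving at its midpoint.

Suppose $M$ intervals of length $w$ are bisected. On each, $g$ rises by more than $12C_0\eta/w$. The gaps between consecutive ones are empty or have length at least $w$. By (10), $g$ falls by at most $6C_0\eta/w$ across each gap. Therefore

$$M\le\min\{Cw/\eta,\ h/w\}.$$

Summing over dyadic $w$ gives $O(\sqrt{h/\eta})$ bisections.

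On a final interval, (10) gives $|S|\le12C_0\eta$ and $(t'-t)^2\le18C_0\eta$. Average its two endpoint solutions with weights $\lambda$ and $1-\lambda$. For the correspondingly averaged data, the linear residuals are at most $\eta$. The duality gap is the average of the endpoint gaps plus $\lambda(1-\lambda)S$, so it is $O(\eta)$. Finally, the averaged data are within $O((t'-t)^2)=O(\eta)$ of the corresponding point on the arc. ∎

### A.5 Additional material for §3

**Standard-form LP.** Let $L\ge2$ be a power of two. Let $I$ range over the dyadic subintervals of $[0,1]$ of length at least $1/L$. Call those of length $1/L$ *leaves*, and write $I',I''$ for the left and right halves of a non-leaf.

Use nonnegative variables $\xi_I^-,\xi_I^+,\mu_I$, and minimize $f=-\frac12\sum_I|I|^2\mu_I$. Require $(\xi^-_{[0,1]},\xi^+_{[0,1]})=(1-t,t)$, and require the following expressions to vanish:

$$g_I^-=\xi_I^--\mu_I-\xi_{I'}^-,\qquad g_I^+=\xi_I^+-\mu_I-\xi_{I''}^+,\qquad g_I^0=2\mu_I-\xi_{I'}^+-\xi_{I''}^-.$$

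At a leaf, omit the child variables and set $g_I^0=0$. These constraints move mass $\mu_I$ from each endpoint of $I$ to its midpoint.

Put $\lambda_j=2\mu_I$ for the $j$th leaf $I$. Add variables $u^\pm\ge0$ and the constraint $(\mathrm{Id}-rU)(u^+-u^-)=\rho E\lambda$. The tree constraints have boundedly many bounded entries in each row and column, so $\|\mathcal A\|=O(1)$. The cost vector is also bounded.

Let $t$ be the midpoint of leaf $i$. Let $t_I$ be the point nearest to $t$ in the concentric interval $3I$. Let $W_I^-,W_I^0,W_I^+$ be the squared distances from $t_I$ to the left endpoint, midpoint and right endpoint of $I$. These weights are at most $4|I|^2$, so together they have Euclidean norm $O(1)$.

Since $W_I^-+W_I^+-2W_I^0=|I|^2/2$, collecting terms gives

$$\sum_I\big(W_I^-g_I^-+W_I^+g_I^++W_I^0g_I^0\big)=f+t^2\xi^-_{[0,1]}+(1-t)^2\xi^+_{[0,1]}-\sum_{\text{leaves}}2W_I^0\mu_I-Z,\tag{11}$$

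where

$$Z=\sum_{\text{non-leaves}}\Big[(W_I^--W_{I'}^-)\xi_{I'}^-+(W_I^0-W_{I'}^+)\xi_{I'}^++(W_I^0-W_{I''}^-)\xi_{I''}^-+(W_I^+-W_{I''}^+)\xi_{I''}^+\Big].$$

The point $t_{I'}$ is the projection of $t_I$ onto $3I'$, which contains both endpoints of $I'$. The same holds for $I''$. So every coefficient in $Z$ is nonnegative.

On each interval containing $t$, take $(\xi_I^-,\xi_I^+)$ to be the barycentric coordinates of $t$, and take $\mu_I=\min\{\xi_I^-,\xi_I^+\}$. Set the other tree variables to zero, and let $u^\pm$ be the positive and negative parts of $u_i$. This point is feasible and has norm $O(\sqrt{\log L})$. It makes the last two terms of (11) vanish. Hence it is optimal, with value $-t(1-t)$, and the weights give a bounded dual solution.

Every leaf other than $i$ has $W_I^0\ge L^{-2}$. So (2) and (11) show that every $\varepsilon$-solution satisfies

$$\sum_{j\ne i}\lambda_j\le CL^2\varepsilon\sqrt{\log L}.$$

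Summing all the tree constraints gives $|\sum_j\lambda_j-1|\le C\sqrt L\,\varepsilon$. Choose $L\asymp\varepsilon^{-1/2}\log^{-1/4}(1/\varepsilon)$ with a small enough constant. Then (4) holds for small $\varepsilon$, and Lemma 2.8 gives the lower bound $\Omega(L/\varepsilon)$.

**A moving operator.** For small $\varepsilon$, put $L=\lfloor1/(600\varepsilon)\rfloor$ and $\Gamma=\operatorname{diag}(j/L)_{j\in[L]}$. Choose a polyhedral norm on $\mathbb R^L$ with $\|\xi\|\le|\xi|\le2\|\xi\|$. Use the cone of all $(\lambda,\xi,\mu,\zeta,u,u')$ with

$$\lambda\ge0,\qquad\mu=\sum_j\lambda_j,\qquad\zeta\ge|\xi|,\qquad u-ru'=\rho E\lambda.$$

Minimize $\zeta$ subject to

$$\big(\xi-(t\,\mathrm{Id}-\Gamma)\lambda\big)/\sqrt2=0,\qquad\mu=1,\qquad(u'-Uu)/\sqrt2=0.$$

The three blocks act on disjoint variables. Hence $\frac12\mathrm{Id}\preceq\mathcal A_t\mathcal A_t^*\preceq\mathrm{Id}$, and this matrix does not depend on $U$. So an ADMM step still takes $O(1)$ products.

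The problem minimizes $|(t\,\mathrm{Id}-\Gamma)\lambda|$ over probability vectors. At an optimum, $\|\lambda\|,\|\xi\|\le1$ and $\zeta,\|u\|,\|u'\|\le2$. As in Lemma 2.9, the minimax theorem gives multipliers $(\sqrt2\,\bar q,v,0)$ with $\|\bar q\|,|v|\le2$. So every instance is $10$-solvable.

At $t=i/L$ the optimal value is zero. By (2), every $\varepsilon$-solution has $\|(t\,\mathrm{Id}-\Gamma)\lambda\|\le13\varepsilon$. The Cauchy–Schwarz inequality gives

$$\sum_{j\ne i}\lambda_j\le13\varepsilon L\Big(\sum_{j\ne i}(j-i)^{-2}\Big)^{1/2}\le24\varepsilon L\le\tfrac1{20}.$$

Thus (4) holds. By Lemma 2.8, solving these $L$ instances requires $\Omega(L/\varepsilon)=\Omega(\varepsilon^{-2})$ products. ∎
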